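\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Payoff-Based Learning\\
in Stochastic Games with Long-Run Average Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
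Zhang and Mu proposed a payoff-based learning algorithm for stochastic games
with long-run average payoffs. Their main theorem states that play converges
almost surely to a Nash equilibrium when every equilibrium is globally
neutrally stable and at least one is globally variationally stable. We give a
short, self-contained proof. After one use of martingale convergence, it
consists of one deterministic inequality applied twice. It needs no advantage
functions, policy gradient formula, gradient dominance or smoothed payoffs,
and it removes two standing assumptions. The original paper contains two
formulas for the payoff gradient, which disagree when a player has three or
more actions. We prove the theorem for either formula, provided the algorithm
and the stability hypothesis use the same one, and we show that it can fail
otherwise.
\end{abstract}

\section{Introduction}

In a stochastic game, a model that goes back to Shapley \cite{Shapley}, the
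players' actions determine both their current rewards and the law of the next
state. When payoffs are long-run averages, they depend nonlinearly on the
policies through the stationary distribution of the state. A player who sees
only her own rewards observes neither this payoff nor its gradient, so learning
requires her to estimate both.

For static games, Mertikopoulos and Zhou \cite{MZ} proved convergence of dual
averaging under variational stability, using the Fenchel coupling and a
comparison with continuous-time dynamics. Bravo, Leslie and Mertikopoulos
\cite{BLM} treated bandit feedback in strictly monotone games by a sequence of
martingale arguments. Zhou et al.\ \cite{ZMBBG} obtained convergence to a
possibly random solution in stochastic optimization, and Mertikopoulos, Hsieh
and Cevher \cite{MHC} developed a general framework for regularized learning
with smooth payoffs and biased signals. For average payoffs, Etesami
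\cite{E24,E26} studies other algorithms in games whose players control
independent chains.

Zhang and Mu \cite[Theorem 5.1]{ZM} carried the method of \cite{BLM} over to
average-payoff stochastic games, allowing a common state and many equilibria.
Theirs is the only proof of that theorem that we know. We keep the quasi-Fej\'er
outline of \cite{BLM,ZMBBG,ZM}: find an equilibrium among the limit points, and
then show that it is the limit. The work needed to carry this out is reduced in
four ways.

\begin{enumerate}
\item \emph{Probability is separated from stability.} The proof in \cite{ZM}
uses a supermartingale for each equilibrium, a martingale law of large numbers,
a submartingale and an argument by contradiction. We show only that one error
series converges. Its terms are affine in the comparison policy, so convergence
at the finitely many pure profiles gives convergence at all profiles at once.
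The rest is deterministic. This also justifies comparison with a \emph{random}
equilibrium, which \cite{ZM} does using a statement proved for a fixed one.

\item \emph{The gradient is never computed.} Advantage functions, the policy
gradient theorem and perturbation bounds for matrix powers are replaced by the
invertibility of one matrix. Gradient dominance is not used, so the assumption
of a finite mismatch coefficient is dropped.

\item \emph{The payoffs are not smoothed.} The first two moments of the
perturbation give the bias of the estimator, without Stokes' theorem.

\item \emph{No convex duality is needed.} All the properties of the Fenchel
coupling that we use follow from its definition as an optimality gap. One of
them is the reciprocity condition, which is assumed in \cite[(4.6)]{ZM}.
\end{enumerate}

The individual devices are known. Arguing path by path once the noise is
controlled is classical in stochastic approximation \cite{KC}, and Combettes
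and Pesquet \cite{CP} obtain a common null set for all solutions by
separability. Smoothness of average rewards by linear algebra appears in
Marbach and Tsitsiklis \cite{MT}. The moment calculation follows Spall
\cite{Spall}, and the reflection that gives reciprocity on a polytope is used
by Pauwels \cite{Pauwels}. Our contribution is the shorter proof assembled from
them, together with the correction described in Remark \ref{rem:source} and
Example \ref{ex:mixed}. Beyond elementary analysis and linear algebra, we quote
one result: a real martingale bounded in $L^2$ converges almost surely
\cite[Chapter 12]{Williams}.

Section \ref{sec:setup} describes the model, and Section \ref{sec:payoff} treats
the payoff functions. Section \ref{sec:learning} gives the algorithm and two
lemmas about it. The theorem is stated in Section \ref{sec:convergence} and
discussed in Section \ref{sec:discussion}. The appendices contain all the
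proofs.

\section{Problem Setup and Preliminaries}\label{sec:setup}

The game has players $i\in N=\{1,\dots,n\}$, a finite state set $S$ and finite
action sets $A_i$. We take $|A_i|\geq2$, since a player with one action can be
absorbed into the environment. A joint action $a\in A=\prod_iA_i$ in state $s$
pays $r_i(s,a)$ to player $i$ and leads to state $s'$ with probability
$\mathbb{P}[s'|s,a]$.

The stationary policies of player $i$ form the set
$\Pi_i=\Delta(A_i)^S\subseteq\R^{S\times A_i}$. The set of profiles
$\Pi=\prod_i\Pi_i$ is a polytope whose vertices are the pure profiles. For
$\pi\in\Pi$, put
\begin{equation}\label{eq:PR}
P_\pi(s,s')=\sum_{a\in A}\mathbb{P}[s'|s,a]\prod_{j}\pi_j(a_j|s),
\qquad
R_i^\pi(s)=\sum_{a\in A}r_i(s,a)\prod_{j}\pi_j(a_j|s).
\end{equation}
Distributions on $S$ are row vectors, $R_i^\pi$ is a column vector, and
$\|\cdot\|$ is the Euclidean norm. The mixing assumption of \cite{ZM} is in
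force throughout.

\begin{assumption}\label{ass:mix}
There is $\tau>0$ such that
$\|(\mu-\mu')P_\pi\|_1\leq e^{-1/\tau}\|\mu-\mu'\|_1$ for all $\pi\in\Pi$ and
$\mu,\mu'\in\Delta(S)$.
\end{assumption}

As a contraction of $\Delta(S)$, the matrix $P_\pi$ has a unique stationary
distribution $p_\pi$, and $\|\mu P_\pi^T-p_\pi\|_1\leq2e^{-T/\tau}$ for all
$\mu\in\Delta(S)$ and integers $T\geq0$. Hence the long-run average payoff of
player $i$ is $V_i(\pi)=p_\pi R_i^\pi$, and
\begin{equation}\label{eq:mix}
|\mu P_\pi^TR_i^\pi-V_i(\pi)|\leq2\|r_i\|_\infty e^{-T/\tau}.
\end{equation}

\begin{definition}[Nash equilibrium]
The set $\Pi^*$ of Nash equilibria consists of the profiles $\pi^*\in\Pi$ with
$V_i(\pi_i,\pi^*_{-i})\leq V_i(\pi^*)$ for all $i\in N$ and $\pi_i\in\Pi_i$.
\end{definition}

Constants in $O(\cdot)$ are deterministic, and do not depend on time or on the
policies.

\section{Properties of Individual Payoff Functions}\label{sec:payoff}

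Deleting the probability of the last action in each state turns $\pi_i$ into a
vector $x_i\in\R^{d_i}$, where $d_i=|S|(|A_i|-1)$. This is an affine bijection
from $\Pi_i$ onto a compact convex set $\X_i$ with nonempty interior. We
identify $\pi$ with $x\in\X=\prod_i\X_i$, and likewise $\pi^t$ with $x^t$,
$\hat\pi^t$ with $\hat x^t$, and so on. The symbol $\nabla_j$ denotes the
gradient in $x_j$.

\begin{lemma}\label{lem:smooth}
Each $V_i$ extends to a smooth function on a neighborhood of $\X$. In
particular,
\begin{equation}\label{eq:taylor}
V_i(x')=V_i(x)+\sum_j\ip{\nabla_jV_i(x)}{x'_j-x_j}+O(\|x'-x\|^2)
\qquad(x,x'\in\X).
\end{equation}
\end{lemma}

The algorithm estimates $\nabla_iV_i\in\R^{d_i}$ but performs its update in
$\R^{S\times A_i}$. Fix any linear maps $L_i:\R^{d_i}\to\R^{S\times A_i}$,
which we call \emph{lifts}, and define the continuous field
\begin{equation}\label{eq:v}
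v(\pi)=(v_i(\pi))_{i\in N},\qquad v_i(\pi)=L_i\nabla_iV_i(x).
\end{equation}
Our proof does not depend on the lifts. The two of interest act state by state:
\[
L_i^{0}(g_1,\dots,g_m)=(g_1,\dots,g_m,0),\qquad
L_i^{\Sigma}(g_1,\dots,g_m)=(g_1,\dots,g_m,-g_1-\dots-g_m),
\]
where $m=|A_i|-1$. The lift $L_i^\Sigma$ is the one in
\cite[(4.10) and (5.2)]{ZM}. The lift $L_i^0$ gives the individual payoff
gradient in the usual sense, because then
\begin{equation}\label{eq:true}
\ip{v_i(\pi)}{\pi_i'-\pi_i}=\ip{\nabla_iV_i(x)}{x_i'-x_i}
=\frac{d}{d\lambda}\Big|_{\lambda=0^+}
V_i\big(\pi_i+\lambda(\pi_i'-\pi_i),\pi_{-i}\big).
\end{equation}
Any other expression for that gradient, such as the policy gradient formula
\cite[(3.4)]{ZM}, has the same inner products with differences of policies.

\section{The Learning Framework}\label{sec:learning}

\subsection{Regularized Robbins--Monro process}

Each player has a regularizer $h_i:\Pi_i\to\R$, that is, a continuous strongly
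convex function. Thus $h(\pi)=\sum_ih_i(\pi_i)$ satisfies, for some $K>0$,
\[
h(\lambda p+(1-\lambda)q)\leq\lambda h(p)+(1-\lambda)h(q)
-\tfrac K2\lambda(1-\lambda)\|p-q\|^2
\qquad(p,q\in\Pi,\ 0\leq\lambda\leq1).
\]
The mirror map and the Fenchel coupling are
\[
Q(y)=\argmax_{q\in\Pi}\{\ip yq-h(q)\},\qquad
F(p,y)=\max_{q\in\Pi}\{\ip yq-h(q)\}-\{\ip yp-h(p)\}.
\]
The maximizer is unique and splits over the players as
$Q(y)=(Q_i(y_i))_{i\in N}$. Parts (a) and (b) of the next lemma are from
\cite{MZ}. For (c), compare \cite[Lemma 4 and Proposition 2]{Pauwels}. We prove
all three.

\begin{lemma}\label{lem:fenchel}
For $p\in\Pi$ and all vectors $y,u,y^1,y^2,\dots$,
\begin{enumerate}
\item[(a)] $F(p,y)\geq\frac K2\|Q(y)-p\|^2$;
\item[(b)] $F(p,y+u)\leq F(p,y)+\ip u{Q(y)-p}+\frac1{2K}\|u\|^2$;
\item[(c)] if $Q(y^k)\to p$, then $F(p,y^k)\to0$.
\end{enumerate}
\end{lemma}

\subsection{The payoff-based algorithm}

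Fix a closed ball in $\X_i$ with center $c_i$ and radius $\rho_i>0$. The
parameters are deterministic step sizes $\gamma_t>0$, query radii
$0<\delta_t\leq\min_i\rho_i$ and integer waiting times $T_t\geq0$. With
$L_i=L_i^\Sigma$, the following is the algorithm of \cite{ZM}. Its one-point
estimator and feasibility adjustment come from \cite{Spall,FKM,ADX,BLM}.

\begin{algorithm}[H]
\caption{Payoff-based learning for player $i$}\label{alg}
\begin{algorithmic}
\STATE Start from any $\pi_i^0\in\Pi_i$ and from $Y_i^0=0$.
\FOR{period $t=0,1,2,\dots$}
\STATE Sample $z_i^t$ uniformly on the unit sphere of $\R^{d_i}$, independently
of the past and of the other players.
\STATE Put $\hat x_i^t=x_i^t+\delta_t\big(z_i^t+(c_i-x_i^t)/\rho_i\big)$.
\STATE Use $\hat\pi_i^t$ for $T_t+1$ stages, and let $\hat V_i^t$ be the reward
in the last of them.
\STATE Put $\hat v_i^t=(d_i/\delta_t)\,\hat V_i^t\,L_iz_i^t$.
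\STATE Put $Y_i^{t+1}=Y_i^t+\gamma_t\hat v_i^t$ and
$\pi_i^{t+1}=Q_i(Y_i^{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The point $\hat x_i^t$ lies in $\X_i$, because it is a convex combination of
$x_i^t$ and $c_i+\rho_iz_i^t$. Also $\|\hat\pi^t-\pi^t\|=O(\delta_t)$. Let
$\cF^t$ be the $\sigma$-field of the history just before $z^t=(z_i^t)_{i\in N}$
is sampled. It determines $\pi^t$ and the first state of period $t$.

\begin{lemma}\label{lem:signal}
The signal $\hat v^t=(\hat v_i^t)_{i\in N}$ satisfies
\[
\|\hat v^t\|=O(1/\delta_t),\qquad
\big\|\E[\hat v^t\mid\cF^t]-v(\pi^t)\big\|
=O\big(\delta_t+e^{-T_t/\tau}/\delta_t\big).
\]
\end{lemma}

\section{Convergence Analysis and Results}\label{sec:convergence}

We use the stability notions of \cite[Definition 5.1]{ZM}.

\begin{definition}[Stability]
A profile $p\in\Pi$ is \emph{globally neutrally stable} for $v$ if
$\ip{v(\pi)}{p-\pi}\geq0$ for every $\pi\in\Pi$. It is \emph{globally
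variationally stable} for $v$ if, in addition, the inequality is strict for
every $\pi\notin\Pi^*$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:mix} hold, fix any regularizers and lifts, and define
$v$ by \eqref{eq:v}. Suppose that every $p\in\Pi^*$ is globally neutrally stable
for $v$, and that some $\pi^*\in\Pi^*$ is globally variationally stable for
$v$. Let the players follow Algorithm \ref{alg} with $\delta_t\to0$ and
\begin{equation}\label{eq:steps}
\sum_t\gamma_t=\infty,\qquad
\sum_t\Big(\gamma_t\delta_t+\frac{\gamma_t^2}{\delta_t^2}
+\frac{\gamma_t}{\delta_t}e^{-T_t/\tau}\Big)<\infty.
\end{equation}
Then, almost surely, $\pi^t$ and the played profiles $\hat\pi^t$ converge to the
same Nash equilibrium.
\end{theorem}

The parameter conditions are those of \cite{ZM}, whose further condition
$\gamma_t\to0$ follows from them. They hold, for instance, for
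$\gamma_t=1/(t+1)$, $\delta_t=\delta_0(t+1)^{-1/3}$ and
$T_t=\lceil\sqrt{t+1}\,\rceil$.

The proof, in Appendix \ref{app:main}, sums Lemma \ref{lem:fenchel}(b) over an
interval of time. Comparison with $\pi^*$ shows that some limit point of
$(\pi^t)$ is an equilibrium. Comparison with that limit point shows that the
whole sequence converges to it.

\begin{remark}[Relation to the original statement]\label{rem:source}
In \cite{ZM} the gradient is described both by (3.4) and by (4.10) of that
paper. Theorem \ref{thm:main} covers both descriptions.
\begin{enumerate}
\item With $L_i=L_i^\Sigma$, it is \cite[Theorem 5.1]{ZM} for the algorithm as
printed, with $v$ given by \cite[(4.10)]{ZM}. The proof in \cite{ZM} uses this
formula for $v$ when it bounds the bias.
\item With $L_i=L_i^0$, the hypotheses concern the usual gradient
\cite[(3.4)]{ZM}, by \eqref{eq:true}. The only change to the algorithm is that
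the entry of $\hat v_i^t$ for the last action in each state is $0$.
\item If every player has two actions, the hypotheses in these two cases are
equivalent. Indeed, $\pi_i'-\pi_i=L_i^\Sigma(x_i'-x_i)$ and
$(L_i^\Sigma)^\top L_i^\Sigma=2I$, so the inner products differ by a factor of
$2$.
\end{enumerate}
\end{remark}

The remaining reading combines the printed algorithm with stability for the
usual gradient. With three actions that statement is false.

\begin{example}\label{ex:mixed}
Take one player, one state and three actions with rewards $4,0,3$. The first
action is the unique Nash equilibrium, and it is globally variationally stable
for the usual gradient. Yet Algorithm \ref{alg} with the lift $L^\Sigma$
converges almost surely to the third action, for every regularizer and all
parameters allowed in Theorem \ref{thm:main}.
\end{example}

\section{Discussion}\label{sec:discussion}

The dynamics of the game enter the proof only through the mixing bound
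\eqref{eq:mix} and Lemma \ref{lem:smooth}. Neither requires positive stationary
probabilities, so transient states are allowed. Gradient dominance is
unnecessary because variational stability already says that each zero of
$\pi\mapsto\ip{v(\pi)}{\pi^*-\pi}$ is an equilibrium.

Example \ref{ex:mixed} shows that an implementation should use the lift $L^0$.
As in \cite{ZM}, the result is asymptotic. It gives no rate, and it does not
address games whose equilibria are only neutrally stable.

\appendix

\section{Proofs for Section \ref{sec:payoff}}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $\one$ be the all-ones column and put $B_\pi=I-P_\pi+\one\one^\top$ for
$\pi\in\Pi$. Suppose that $uB_\pi=0$. Since $B_\pi\one=|S|\one$, we get
$u\one=0$, and hence $u=uP_\pi$. A vector with sum zero is a multiple of a
difference of two distributions, so Assumption \ref{ass:mix} gives
$\|u\|_1\leq e^{-1/\tau}\|u\|_1$. Thus $u=0$ and $B_\pi$ is invertible. From
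$p_\pi B_\pi=\one^\top$ we obtain
\[
V_i(\pi)=\one^\top B_\pi^{-1}R_i^\pi .
\]
By \eqref{eq:PR} and Cramer's rule, this is a ratio of polynomials in $x$ whose
denominator $\det B_\pi$ has no zero on $\X$. It is therefore smooth near $\X$.
Its Hessian is bounded on the compact convex set $\X$, and Taylor's theorem
gives \eqref{eq:taylor}.
\end{proof}

\section{Proofs for Section \ref{sec:learning}}

\begin{proof}[Proof of Lemma \ref{lem:fenchel}]
Put $q=Q(y)$ and $\phi=\ip y\cdot-h$, so that $F(p,y)=\phi(q)-\phi(p)$.

(a) For $0<\lambda<1$, the maximality of $q$ and strong convexity give
\[
0\geq\phi(\lambda p+(1-\lambda)q)-\phi(q)
\geq-\lambda F(p,y)+\tfrac K2\lambda(1-\lambda)\|q-p\|^2 .
\]
Divide by $\lambda$ and let $\lambda\to0$.

(b) With $q'=Q(y+u)$ we have $F(p,y+u)=\phi(q')-\phi(p)+\ip u{q'-p}$. By (a),
\begin{align*}
F(p,y+u)-F(p,y)-\ip u{q-p}&=\ip u{q'-q}-F(q',y)\\
&\leq\|u\|\,\|q'-q\|-\tfrac K2\|q'-q\|^2\leq\tfrac1{2K}\|u\|^2 .
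\end{align*}

(c) Put $q^k=Q(y^k)$. The entries of $2q^k-p$ sum to $1$ for each player and
state. They are nonnegative where $p$ vanishes, and have positive limits
elsewhere. So $2q^k-p\in\Pi$ for large $k$. Since $F\geq0$ and $h$ is
continuous,
\[
0\leq F(p,y^k)\leq F(p,y^k)+F(2q^k-p,y^k)=h(p)+h(2q^k-p)-2h(q^k)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signal}]
The first bound holds because rewards are bounded and $\|z_i^t\|=1$.

Given $\cF^t$ and $z^t$, the reward $\hat V_i^t$ is collected after $T_t$
transitions under the fixed profile $\hat\pi^t$. By \eqref{eq:mix} and then
\eqref{eq:taylor},
\begin{align*}
\E[\hat V_i^t\mid\cF^t,z^t]&=V_i(\hat x^t)+O(e^{-T_t/\tau})\\
&=\beta+\delta_t\sum_j\ip{\nabla_jV_i(x^t)}{z_j^t}
+O(\delta_t^2+e^{-T_t/\tau}),
\end{align*}
where $\beta=V_i(x^t)+\delta_t\sum_j\ip{\nabla_jV_i(x^t)}{c_j-x_j^t}/\rho_j$ is
$\cF^t$-measurable. The directions $z_j^t$ are independent of each other and of
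$\cF^t$. By the symmetry of the sphere,
\[
\E[z_i^t]=0,\qquad\E[z_i^t(z_i^t)^\top]=I/d_i,\qquad
\E[z_i^t(z_j^t)^\top]=0\quad(j\neq i).
\]
Multiplying the expansion by $(d_i/\delta_t)z_i^t$ and averaging over $z^t$
therefore gives
\[
\E\big[(d_i/\delta_t)\hat V_i^tz_i^t\mid\cF^t\big]
=\nabla_iV_i(x^t)+O\big(\delta_t+e^{-T_t/\tau}/\delta_t\big).
\]
Apply $L_i$ to both sides.
\end{proof}

\section{Proofs for Section \ref{sec:convergence}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $p\in\Pi$, put
\[
\varepsilon_t(p)=\gamma_t\ip{\hat v^t-v(\pi^t)}{\pi^t-p}
+\frac{\gamma_t^2}{2K}\|\hat v^t\|^2 .
\]
We have $\pi^k=Q(Y^k)$ for $k\geq1$. Sum Lemma \ref{lem:fenchel}(b), with $y=Y^k$
and $u=\gamma_k\hat v^k$, over $m\leq k<t$, and bound $F(p,Y^t)$ from below by
part (a). For all $p\in\Pi$ and $1\leq m\leq t$, this gives
\begin{equation}\label{eq:key}
\frac K2\|\pi^t-p\|^2+\sum_{k=m}^{t-1}\gamma_k\ip{v(\pi^k)}{p-\pi^k}
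\leq F(p,Y^m)+\sum_{k=m}^{t-1}\varepsilon_k(p).
\end{equation}

\emph{Step 1: almost surely, $\sum_t\varepsilon_t(p)$ converges for all
$p\in\Pi$.} First fix $p$. By Lemma \ref{lem:signal}, the martingale differences
\[
M_t=\gamma_t\ip{\hat v^t-\E[\hat v^t\mid\cF^t]}{\pi^t-p}
\]
satisfy
\[
M_t^2=O\Big(\frac{\gamma_t^2}{\delta_t^2}\Big),\qquad
|\varepsilon_t(p)-M_t|
=O\Big(\gamma_t\delta_t+\frac{\gamma_t^2}{\delta_t^2}
+\frac{\gamma_t}{\delta_t}e^{-T_t/\tau}\Big).
\]
Both bounds are summable by \eqref{eq:steps}. By the first, the partial sums of
$\sum_tM_t$ form a martingale bounded in $L^2$, so they converge almost surely.
By the second, so does $\sum_t\varepsilon_t(p)$. Almost surely, this holds at
all the finitely many vertices of $\Pi$. Since $\varepsilon_t$ is affine in $p$,
it then holds on all of $\Pi$. Fix an outcome in this event for the rest of the
proof.

\emph{Step 2: some limit point is an equilibrium.} Take $p=\pi^*$ and $m=1$ in
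\eqref{eq:key}. The right side is bounded in $t$, so the series
$\sum_k\gamma_k\ip{v(\pi^k)}{\pi^*-\pi^k}$ of nonnegative terms converges. Since
$\sum_k\gamma_k=\infty$, the inner products tend to $0$ along a subsequence
$(m_j)$. By compactness we may assume that $\pi^{m_j}\to\bar\pi\in\Pi$. The
continuity of $v$ gives $\ip{v(\bar\pi)}{\pi^*-\bar\pi}=0$, so $\bar\pi\in\Pi^*$
by the variational stability of $\pi^*$.

\emph{Step 3: this limit point is the limit.} Take $p=\bar\pi$ and $m=m_j$ in
\eqref{eq:key}. The sum on the left is nonnegative, because $\bar\pi\in\Pi^*$ is
neutrally stable. Hence, for every $j$,
\[
\limsup_{t\to\infty}\frac K2\|\pi^t-\bar\pi\|^2
\leq F(\bar\pi,Y^{m_j})+\sum_{k\geq m_j}\varepsilon_k(\bar\pi).
\]
As $j\to\infty$, the first term on the right tends to $0$ by Lemma
\ref{lem:fenchel}(c), and the second tends to $0$ by Step 1. So
$\pi^t\to\bar\pi$. Since $\|\hat\pi^t-\pi^t\|=O(\delta_t)$, also
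$\hat\pi^t\to\bar\pi$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:mixed}]
Assumption \ref{ass:mix} is trivial with one state. Let $e_1,e_2,e_3$ be the
pure policies. The payoff $V(x)=3+x_1-3x_2$ has the unique maximizer $e_1$. For
the usual gradient, $\ip{v(\pi)}{e_1-\pi}=4-V(\pi)$, which is positive for
$\pi\neq e_1$. So $e_1$ is globally variationally stable.

For the lift $L^\Sigma$ the field is $v\equiv(1,-3,2)$, and
$\ip{v(\pi)}{e_3-\pi}=x_1+5x_2$, which is positive for $\pi\neq e_3$. The
preceding proof uses the set $\Pi^*$ only through the two stability hypotheses.
It therefore applies with $\{e_3\}$ in place of $\Pi^*$, and shows that
$\hat\pi^t\to e_3$ almost surely.
\end{proof}

\end{document}
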